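# A One-Layer Proof That Neural Nets Simulate Turing Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns finite recurrent networks in which each processor applies the saturated-linear function to an affine combination of states and inputs. Siegelmann and Sontag proved that such nets, with rational weights, compute every partial recursive function, spending four steps per step of a multi-tape Turing machine. We give a short, self-contained proof of their theorem, including its zero initial state and its input and output conventions. The point is that a machine step is a linear function of a single layer of processors. The net is therefore defined by one formula and verified by one induction. It spends one step per machine step.

## 1 INTRODUCTION

A *processor net* consists of finitely many units that are updated in parallel. Each unit forms an affine combination of the current activations and inputs, and passes it through

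$$\sigma(x)=\min\{1,\max\{0,x\}\}.$$

Activations are never multiplied together. Pollack [10] obtained universality from nets that do use products, and conjectured that products are necessary. Siegelmann and Sontag [11] refuted this with a linear-time simulation of Turing machines by processor nets.

Their proof replaces tapes by stacks and expands the finite control into polynomials. It spreads each machine step over four layers, with a counter to keep track of the phase. Two further nets, of five and ten processors, handle input and output.

We show that all of these parts can be dropped. For each entry of the machine's transition table, take one block of processors. The block whose entry applies copies the codes of the half-tapes and reads the bits next to the heads. All other blocks are inhibited. The next configuration is then a *linear* function of the activations, so it needs no processors of its own and can be absorbed into the weights. The simulation keeps pace with the input lines, so input and output can be left to the simulated machine.

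### 1.1 RELATED WORK

The contribution here is the proof. Simulation without slowdown already appears in the journal version [12] of [11]. That construction uses a stack code whose base grows quadratically with the number of stacks (see also [2]). As we recall it, the large base serves to control the errors in inexact readings of the top symbols, and each stack is left spread over several processors. We use the latter idea too. Our readings are exact, so no error estimate is needed.

The simplest earlier direct construction that we know for this model is due to Chung and Siegelmann [6]. It uses six groups of neurons, including a stage counter, and takes three steps per step of a one-tape machine. It starts with the machine's configuration already encoded in the net.

Closest in architecture is the work of Carmantini, beim Graben, Desroches and Rodrigues [4]. They assign units to each affine branch of the machine's dynamics and inhibit all branches but one. Their net has three layers, evaluated in turn, and selects the branch with discontinuous threshold units, which are not available here. The recent simulations in [1] and [3] have other aims, and use a multi-layer feedforward net for each machine step.

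Our ingredients are familiar. Coding half-tapes by points of a Cantor set occurs in [9], [7] and [11], and the ternary code below is used in the course material [5]. One unit per table entry is the classical way to simulate a finite automaton [8]. Replacing products by inhibition comes from [11], and merging a linear layer into the next one is standard. What we add is an arrangement in which *selecting the transition and reading the tape are done by the same application of $\sigma$*, leaving only linear work. This removes the intermediate layers, their scheduling, and the separate input and output nets.

### 1.2 CONSEQUENCES AND FUTURE WORK

The undecidability and complexity consequences drawn in [11] depend only on the statement of the theorem, so they follow from this proof as well. All our weights are integer multiples of $1/3$. With integer weights, a net started at zero has only binary activations and is a finite automaton. We have not tried to minimize the number of processors, and it would be interesting to obtain nets as small as those of [6] by an equally short argument.

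Section 2 states the theorem, Section 3 fixes a machine model and its code, and Section 4 gives the proof. The remaining sections record by-products.

## 2 STATEMENT OF RESULT

We apply $\sigma$ to vectors coordinatewise, and write $x^+$ for the value of $x$ one step later.

**Definition 2.1** A *processor net* is a system

$$x^+=\sigma(Ax+Bu+c),\qquad A\in\mathbb Q^{N\times N},\quad B\in\mathbb Q^{N\times 2},\quad c\in\mathbb Q^N,$$

driven by inputs $u(t)\in\{0,1\}^2$, $t=1,2,\dots$. Two designated coordinates of $x(t)$ form its output $y(t)$. Unless stated otherwise, $x(1)=0$. □

Words travel on a data line and a validation line. For a binary word $w=w_1\cdots w_l$, let $\langle w\rangle_r$ be the signal that equals $(w_i,1)$ at time $r+i-1$, for $1\le i\le l$, and $(0,0)$ at all other times. As in [11], an input $\omega=a_1\cdots a_k$ is presented last letter first:

$$u_\omega=\langle a_k\cdots a_1\rangle_1 .$$

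Our Turing machines have any number of two-way infinite tapes, and any finite alphabet containing $0$, $1$ and a blank. Initially $\omega$ is written on the input tape, from the head rightwards, and all other cells are blank. A machine *computes* $\phi$ if it halts exactly when $\phi(\omega)$ is defined, and a designated output tape then contains only the word $\phi(\omega)$, written from the head rightwards. The input and output tapes may coincide.

**Theorem 1** *Let $\phi:\{0,1\}^*\to\{0,1\}^*$ be a partial recursive function, and let $\mathcal M$ be any multi-tape Turing machine that computes it, taking $T(\omega)$ steps on input $\omega$. There is a processor net which, started at zero and given $u_\omega$, outputs $(0,0)$ forever if $\phi(\omega)$ is undefined, and otherwise outputs $\langle\phi(\omega)\rangle_r$ with*

$$r=T(\omega)+|\omega|+4 .$$

This contains Theorem 1 of [11], whose bound is $4T(\omega)+O(|\omega|)$. (To obtain that delay exactly, insert three idle steps after each step of $\mathcal M$.) Remark 4.1 shows that the bound of [11] is also met if the output head may halt anywhere.

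## 3 PRELIMINARIES

### 3.1 ON-LINE MACHINES

We use Turing machines that are written in bits and have the same input and output lines as a net.

**Definition 3.1** An *on-line machine* has $m\ge2$ control bits and $p$ two-way infinite binary tapes, each with one head. At time $1$, all control bits and all cells are $0$. The *view* $v(t)\in\{0,1\}^{m+p+2}$ lists the control bits, the $p$ scanned bits, and the input $u(t)$. A table assigns to each view the next control bits and, for each tape, a bit to write and a move (left, right or none). The output at time $t$ is the pair formed by the first two control bits. □

Code a bit sequence $w=w_1w_2\cdots$ with finitely many ones by

$$\delta[w]=\sum_{i\ge1}\frac{2w_i}{3^i}\in[0,1]\cap\mathbb Q,$$

and put $\zeta[q]=\sigma(3q-1)$. If $a$ is a bit and $q=\delta[aw]$, then

$$q=\frac{2a+\delta[w]}3,\qquad a=\zeta[q],\qquad \delta[w]=3q-2\zeta[q]. \tag{1}$$

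The first identity is immediate. It gives $3q-1=2a-1+\delta[w]$, which is at most $0$ if $a=0$ and at least $1$ if $a=1$. This proves the second identity, and the third follows.

A tape is described by its scanned bit $h$ and the codes $L,R$ of the sequences strictly to the left and right of the head, both read outwards. A configuration is described by the vector

$$z=(s_1,\dots,s_m,\;h_1,\dots,h_p,\;q_1,\dots,q_{2p}),$$

where the $s_i$ are the control bits and the $q_i$ are the codes $L,R$ of all the tapes. In particular, $z(1)=0$.

### 3.2 A RESTATEMENT

Theorem 1 will follow from a statement that does not mention words or halting.

**Theorem 2** *For every on-line machine there is a processor net such that, for every input signal and every $t\ge1$, the output of the net at time $t+1$ equals the output of the machine at time $t$.*

## 4 PROOF OF RESULT

We prove Theorem 2 in Section 4.1 and deduce Theorem 1 in Section 4.2.

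### 4.1 MATHEMATICAL CONSTRUCTION

**Stage 1: one table entry.** Consider the affine map

$$g(z)=(1,\;q_1,\dots,q_{2p},\;3q_1-1,\dots,3q_{2p}-1).$$

When $z$ describes a configuration, every coordinate of $g(z)$ is at most $2$, and

$$\sigma(g(z))=(1,\;q_1,\dots,q_{2p},\;\zeta[q_1],\dots,\zeta[q_{2p}]).$$

Fix a view $\beta$. This fixes the next control bits and, for each tape, the move and the written bit $a$. By (1), the tape changes as follows.

| move | $L^+$ | $h^+$ | $R^+$ |
|---|---|---|---|
| none | $L$ | $a$ | $R$ |
| right | $(2a+L)/3$ | $\zeta[R]$ | $3R-2\zeta[R]$ |
| left | $3L-2\zeta[L]$ | $\zeta[L]$ | $(2a+R)/3$ |

Since $a$ and the next control bits are constants, every coordinate of $z^+$ is a linear combination of the coordinates of $\sigma(g(z))$. So there is a rational matrix $C_\beta$ such that

$$z^+=C_\beta\,\sigma(g(z))\qquad\text{whenever the view is }\beta. \tag{2}$$

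**Stage 2: all entries at once.** Writing $v=(s_1,\dots,s_m,h_1,\dots,h_p,u)$, define

$$d_\beta(z,u)=\sum_{i:\,\beta_i=0}v_i+\sum_{i:\,\beta_i=1}(1-v_i).$$

This function is affine in $(z,u)$. For binary $v$, it counts the positions in which $v$ and $\beta$ differ.

The net has a block $x_\beta$ of $4p+1$ processors for each view $\beta$, and a pair $y$ of output processors. Its equations are

$$\boxed{\;x_\beta^+=\sigma\big(g(Z)-2\,d_\beta(Z,u)\,\mathbf 1\big),\qquad y^+=\sigma(Z_1,Z_2),\qquad\text{where } Z=\sum_\gamma C_\gamma x_\gamma\;} \tag{3}$$

Here $\mathbf 1$ is the all-ones vector and $\gamma$ ranges over all views. The symbol $Z$ only abbreviates a linear expression in the current activations. Every argument of $\sigma$ is thus a rational affine function of the activations and the input, so (3) is a processor net.

We claim that $Z(t)=z(t)$ for all $t$. At $t=1$ both sides are zero. Suppose the claim holds at time $t$.

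- If $\beta=v(t)$, then $d_\beta=0$, so $x_\beta(t+1)=\sigma(g(z(t)))$.
- If $\beta\ne v(t)$, then $d_\beta\ge1$. No coordinate of $g(z(t))$ exceeds $2$, so $x_\beta(t+1)=0$.

Hence, by (2),

$$Z(t+1)=C_{v(t)}\,\sigma(g(z(t)))=z(t+1).$$

This proves the claim. It follows that $y(t+1)=(s_1(t),s_2(t))$, which is Theorem 2. ∎

### 4.2 INPUTS AND OUTPUTS

It remains to regard $\mathcal M$ as an on-line machine. Code its symbols by distinct bit strings of a common length $e\ge2$, with

$$\text{blank}\mapsto(0,0,0,\dots,0),\qquad 0\mapsto(0,1,0,\dots,0),\qquad 1\mapsto(1,1,0,\dots,0).$$

Replace each tape by $e$ binary tapes whose heads move together. The control consists of the two output bits and the binary code of a *mode*. The modes are the states of $\mathcal M$ and one further mode, *load*, coded by all zeros. The table is as follows, where anything not mentioned stays unchanged.

1. **In mode load.** On input $(a,1)$, write the symbol $a$ on the input tape and move its head left. If the validation bit is $0$, move that head right and enter the initial state of $\mathcal M$.
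2. **In a non-halting state of $\mathcal M$.** Perform one step of $\mathcal M$.
3. **In a halting state of $\mathcal M$.** Copy the first two bits of the symbol scanned on the output tape to the output bits, and move that head right.

Apply $u_\omega$, and put $k=|\omega|$. The first $k$ steps write $\omega$ from right to left, and step $k+1$ moves the head back by one cell. At time $k+2$ we therefore have the initial configuration of $\mathcal M$ on $\omega$. This also holds when $k=0$.

If $\mathcal M$ never halts, the output bits stay zero. Otherwise a halting state is reached at time $k+2+T(\omega)$. Rule 3 then emits $(b,1)$ for each successive letter $b$ of $\phi(\omega)$, and $(0,0)$ for each blank that follows. So the machine outputs $\langle\phi(\omega)\rangle_{k+3+T(\omega)}$. The net of Theorem 2 has $y(1)=(0,0)$ and reproduces this signal one step later. Theorem 1 is proved. ∎

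**Remark 4.1** Suppose that $\mathcal M$ may halt with its output head anywhere, and write $T=T(\omega)$. On one extra binary tape moving with that head, mark every cell it scans during the run of $\mathcal M$, including the last. When $\mathcal M$ halts, walk left to the first unmarked cell, and only then begin rule 3.

The marked cells, together with any input cells on that tape, form an interval of at most $T+k+1$ cells. This interval contains the output word, and the walk ends just to its left. The walk and the blanks that precede the word each cost at most $T+k+2$ steps, during which the output is $(0,0)$. Thus Theorem 1 holds under this convention with $r\le 3T+3|\omega|+8$.

## 5 THE SIZE OF THE NETWORK

A block whose view never occurs stays at zero and can be deleted. If $V$ views occur, then $(4p+1)V+2$ processors suffice.

Suppose that $\mathcal M$ has $n$ tapes, alphabet $\Gamma$, and $s$ states, one of which is halting. In Section 4.2 we may take $p=n\lceil\log_2|\Gamma|\rceil$. On the inputs $u_\omega$, the three rules meet at most $3$, $(s-1)|\Gamma|^n$ and $3|\Gamma|^n$ views, respectively. Therefore

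$$N\le\big(4n\lceil\log_2|\Gamma|\rceil+1\big)(s+3)\,|\Gamma|^n+2 .$$

The entries of each $C_\beta$ lie in $\frac13\mathbb Z$, while $g$ and $d_\beta$ have integer coefficients. So all weights lie in $\frac13\mathbb Z$.

## 6 THE UNIVERSAL NET

Applying Theorem 1 to a universal Turing machine gives a single net that computes a universal partial recursive function.

For a sense of scale, take Minsky's universal machine with 7 states and 4 symbols [8], and let its halting instruction leave the configuration unchanged. Here $p=2$, and with the input lines held at zero there are 28 views. To start from a configuration $z$, load $\sigma(g(z))$ into the block of its view and set the other blocks to zero. The induction of Section 4.1 shows that $28\cdot9=252$ processors then follow the run step for step. This count excludes input and output conversion, so it is not comparable with the estimate of 1058 processors that accompanies the theorem in [11]. We do not rederive that estimate.

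## 7 NON-DETERMINISTIC COMPUTATION

A non-deterministic net, in the sense of [11], has a third input line that carries guesses. Section 4.1 works unchanged with this line, since the view just gains one bit.

Given a Turing machine with at most two choices per step, let rule 2 use the guess bit to choose, and let rules 1 and 3 ignore it. Every guess sequence then yields a run of the machine, and every run arises from some guess sequence. For each run, the output of the net and its timing are as in Theorem 1.
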